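\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Proportional Division of Multi-layered Cakes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-layered cake cutting, $n$ agents with additive valuations share $m$ resources over time. No agent may hold two resources at once (feasibility) or more than one interval of the same resource (contiguity). Sanpui showed how to compute a proportional division under these constraints when $m=3\cdot 2^a$ and $n\geq m$. We give a short proof that works for all $n\geq m$ and uses only the intermediate value theorem and Hall's marriage theorem. The procedure asks at most $2n^2$ short-knife and long-knife queries. As in Sanpui's procedure, the long knife may be applied to a pair of layers, possibly merged ones.
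\end{abstract}

\section{Introduction}\label{sec:introduction}
Suppose that several researchers share the instruments of a laboratory for a day. They disagree about which instruments and which hours are most useful. Nobody can operate two instruments at once, and nobody wants to set up the same instrument twice. We would like a timetable that respects both restrictions and treats everyone fairly.

With one instrument this is the classical cake-cutting problem \cite{RW}. A division among $n$ agents is \emph{proportional} if each receives, by her own estimate, at least $1/n$ of the total value. A moving knife finds such a division into intervals \cite{DS}. With several instruments, dividing each one separately may book an agent in two places at the same time. Hosseini, Igarashi and Searns \cite{HIS} therefore treat the resources as the layers of a single cake. They ask for divisions that are \emph{feasible}, so that no agent holds two layers at once, and \emph{contiguous}, so that each agent receives at most one interval of each layer.

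\subsection{Our results}
The main theorem of Sanpui \cite[Theorems 5 and 8]{San} says that a proportional, feasible and contiguous division of the whole cake can be computed for $m=3\cdot2^a$ layers, $a\geq0$, and $n\geq m$ agents with additive valuations. In Section~\ref{sec:proportional} we prove this for all $n\geq m$, with at most $2n^2$ queries of the kinds used there (see Section~\ref{subsec:model}). Computation for arbitrary $m$ is posed as an open problem in \cite[Section 5]{San}.

The proof rests on one alternative. If some layer is too small for everybody, we slide it into a larger layer until somebody is satisfied. Otherwise, Hall's theorem lets us give away some layers without cutting them. The procedure needs at most $n+m-2$ cuts, which is optimal in the worst case (Corollary~\ref{cor:cuts}).

\begin{table}[htbp]
\caption{Proportional, feasible and contiguous divisions for $n\geq m$ agents.}
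\centering
\begin{tabular}{|c|c|l|c|}
\hline
Layers ($m$) & Result & Method & Source\\
\hline
$2^a$ & procedure & majority switching points & \cite{HIS}\\
\hline
$3\cdot2^a$ & procedure & case analysis and majority switching points & \cite{San}\\
\hline
any & existence & equivariant topology & \cite{IM}\\
\hline
any & procedure & a moving knife and Hall's theorem & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
Hosseini et al.\ \cite{HIS} handle $m=2^a$ by repeatedly halving the layers and the agents at a \emph{majority switching point}. For general $m$ they give a procedure that drops contiguity, in which one agent first splits the cake into pieces of equal value. Sanpui \cite{San} solves the case $m=n=3$ by examining the possible orders of the cut points. He extends it to $n>3$ using the parity of $n$, majority switching points and the two-layer result, and reaches $m=3\cdot2^a$ by two further inductions.\footnote{We refer to the arXiv versions of \cite{HIS} and \cite{San}. The abstract of the conference version of \cite{HIS} also announces a result for numbers of layers with a factor of three. The bibliography of \cite{KRS} lists a paper entitled \emph{Proportional allocations of multi-layered cakes}, which we have not seen.} Igarashi and Meunier \cite{IM} prove existence for all $n\geq m$, even for groups of agents. They deduce it from an envy-freeness theorem for prime powers, whose proof applies Volovikov's Borsuk--Ulam-type theorem to a chessboard complex. Our proof uses none of these results, and the factorization of $m$ or $n$ plays no part in it.

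Its ingredients are known. Diagonal pieces and the merging of layers come from \cite{HIS}. Sanpui's three-agent procedure also begins by cutting a diagonal piece from a large and a small layer and merging what remains. The stopping rule for our knife is that of Dubins and Spanier \cite{DS}. The matching step comes from Kuhn's lone-divider method \cite{Kuhn}. The fact behind it is stated in terms of \emph{envy-free matchings} by Aigner-Horev and Segal-Halevi \cite[Corollary 1.4(b)]{AS}, who credit it to Luria, and we include its short proof. What we add is the observation that the matching step applies to the uncut layers whenever the knife has no layer to start from. No divider is needed, and one side of every cut is allocated immediately, which preserves contiguity.

\section{Preliminaries}\label{sec:preliminaries}
We use the model of \cite{HIS,San}. There are $n$ agents and $m$ \emph{layers} $L_1,\dots,L_m$, each a subinterval of $[0,1]$. We regard the cake as the set $\mathfrak{C}=\{(l,t):1\leq l\leq m,\ t\in L_l\}$ and call $t$ the \emph{time} of the point $(l,t)$. A \emph{piece} is a set $P\subseteq\mathfrak{C}$ whose part $P_l=\{t:(l,t)\in P\}$ in each layer is a finite union of intervals. Agent $i$ has a non-negative integrable density $v_{il}$ on each layer and values $P$ at
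\[
V_i(P)=\sum_{l=1}^m\int_{P_l}v_{il}(t)\,dt,\qquad\text{where } V_i(\mathfrak{C})=1.
\]

A piece $P$ is \emph{contiguous} if each $P_l$ is an interval, possibly empty. It is \emph{non-overlapping} if no two of its points have the same time. A \emph{complete multi-allocation} is a partition of $\mathfrak{C}$ into pieces $\mathcal{P}_1,\dots,\mathcal{P}_n$, one per agent. It is \emph{contiguous} if all its pieces are contiguous, and \emph{feasible} if all are non-overlapping. Closing every interval changes no value and gives the convention of \cite{San}, in which endpoints may be shared.

\subsection{Fairness notions}
A complete multi-allocation is \emph{proportional} if $V_i(\mathcal{P}_i)\geq1/n$ for every agent $i$. We say that agent $i$ \emph{accepts} a piece $P$ if $V_i(P)\geq1/n$. Here $n$ is always the original number of agents.

\subsection{The diagonal cut}
A \emph{stack} is a list of contiguous non-overlapping pieces, called \emph{tracks}, no two of which meet the same layer. Tracks may be empty. The original layers form a stack, and general tracks play the role of the merged layers of \cite{HIS,San}.

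Given two tracks $A,B$ of a stack and $x\in[0,1]$, we partition $A\cup B$ into the \emph{diagonal pieces}
\begin{align*}
LR(x)&=\{(l,t)\in A:t<x\}\cup\{(l,t)\in B:t\geq x\},\\
RL(x)&=\{(l,t)\in B:t<x\}\cup\{(l,t)\in A:t\geq x\}.
\end{align*}
Since values are integrals, $V_i(LR(x))$ is continuous in $x$. It equals $V_i(B)$ at $x=0$ and $V_i(A)$ at $x=1$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\fill[gray!25] (0,.7) rectangle (2,1.4);
\fill[gray!25] (2,0) rectangle (5,.7);
\draw (0,0) rectangle (5,1.4);
\draw (0,.7)--(5,.7);
\draw[thick] (2,0)--(2,1.4);
\node at (-.35,1.05) {$A$};
\node at (-.35,.35) {$B$};
\node at (0,1.65) {$0$};
\node at (2,1.65) {$x$};
\node at (5,1.65) {$1$};
\node at (1,1.05) {$LR(x)$};
\node at (3.5,.35) {$LR(x)$};
\node at (1,.35) {$RL(x)$};
\node at (3.5,1.05) {$RL(x)$};
\draw[->,thick] (5.5,.7)--(6.5,.7);
\draw (7,.35) rectangle (12,1.05);
\draw[dashed] (9,.35)--(9,1.05);
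\node at (9,1.3) {$x$};
\node at (8,.7) {from $B$};
\node at (10.5,.7) {from $A$};
\end{tikzpicture}
\caption{Removing $LR(x)$ turns two tracks into one.}
\end{figure}

\begin{lemma}\label{lem:cut}
Both diagonal pieces are contiguous and non-overlapping. Replacing $A$ and $B$ by the single track $RL(x)$ gives a stack.
\end{lemma}
\begin{proof}
At each time a diagonal piece uses only one of $A$ and $B$, so it is non-overlapping. A layer meets at most one of $A$ and $B$, and does so in an interval. A diagonal piece contains the part of that interval in $[0,x)$ or the part in $[x,1]$, so it is contiguous. Finally, $RL(x)\subseteq A\cup B$ shares no layer with any of the other tracks.
\end{proof}

\subsection{Computational model}\label{subsec:model}
We need three of the queries of \cite{HIS,San}. A \emph{short evaluation query} returns an agent's value for an interval of one layer. A \emph{long evaluation query} returns $V_i(LR(x))$ for a given $x$. A \emph{long cut query} returns the least $x$ with $V_i(LR(x))=p$ for a given $p$, or reports that there is none.

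We apply long queries to the two-layered cake formed by two tracks. Sanpui's procedure does the same: the proof of \cite[Theorem 3]{San} uses the long knife first on two of the three layers and then on a pair containing a merged layer, and the proof of \cite[Theorem 7]{San} runs that procedure on layers that have been merged repeatedly.

\subsection{Matchings}
In a finite bipartite graph, let $T$ be a set of vertices on one side, and write $N(T)$ for its set of neighbours. Call $T$ \emph{matchable} if its members can be assigned distinct neighbours.

\begin{theorem}[Hall \cite{Hall}]
A set $T$ is matchable if and only if $|N(S)|\geq|S|$ for every $S\subseteq T$.
\end{theorem}

\section{Proportional multi-layered cake cutting}\label{sec:proportional}

\begin{theorem}\label{thm:main}
For all $n\geq m\geq1$, every $m$-layered cake has a proportional complete multi-allocation among $n$ agents that is feasible and contiguous. One can be computed with at most $2n^2$ of the queries in Section~\ref{subsec:model} and polynomially many other operations.
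\end{theorem}

\begin{proof}
We serve the agents in rounds and maintain the following condition.
\begin{quote}
$(*)$\quad If $k$ agents are waiting, then the unallocated cake is a stack of $k$ tracks, and every waiting agent values it at $k/n$ or more.
\end{quote}
At the start, $(*)$ holds for the $m$ layers together with $n-m$ empty tracks. Each round will give contiguous non-overlapping pieces to $s\geq1$ agents who accept them, and will leave a stack of $k-s$ tracks. Each of these pieces will be worth at most $1/n$ to every agent left waiting, so $(*)$ is preserved. When $k=0$, everyone has been served and no cake remains. It therefore suffices to describe one round with $k\geq1$.

\medskip\noindent
\textbf{Case 1: Some track $B$ is accepted by no waiting agent.}
By $(*)$, every waiting agent accepts some track. Let $A$ be such a track, and consider the diagonal pieces of $A$ and $B$. We have $V_i(LR(0))<1/n$ for every waiting agent, and $V_i(LR(1))\geq1/n$ for at least one. By continuity there is a least $x$ at which some waiting agent values $LR(x)$ at exactly $1/n$. No waiting agent values it higher, since her value would have reached $1/n$ earlier. Give $LR(x)$ to an agent who values it at $1/n$, and replace $A$ and $B$ by $RL(x)$. By Lemma~\ref{lem:cut}, this is a round with $s=1$.

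\medskip\noindent
\textbf{Case 2: Every track is accepted by some waiting agent.}
Join each track to the waiting agents who accept it. If the set of all $k$ tracks is matchable, hand them out and finish. Otherwise let $T$ be an inclusion-minimal unmatchable set of tracks. Single tracks are matchable, so $|T|\geq2$. All proper subsets of $T$ are matchable, so Hall's theorem gives $|N(T)|\leq|T|-1$. Match any $|T|-1$ of the tracks in $T$ and hand them out. This serves $|T|-1$ agents of $N(T)$, hence all of $N(T)$. Thus no agent left waiting accepts a track that was handed out, and this is a round with $s=|T|-1$.

\medskip\noindent
\textbf{Computation.}
We keep a table of the values of the tracks to the waiting agents. Filling it initially takes $nm$ short evaluation queries. In Case~1, we find $x$ as the least answer to $k$ long cut queries. We then update the table with $k-1$ long evaluation queries, using
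\[
V_i(RL(x))=V_i(A)+V_i(B)-V_i(LR(x)).
\]
Case~2 needs no queries. To find $T$, start with all the tracks, go through them once, and drop each track whose removal leaves the set unmatchable. Each test is a bipartite matching problem, which is solvable in polynomial time \cite{HK}. Since $k$ falls in every round, there are at most $n$ rounds and at most $nm+\sum_{k=1}^n(2k-1)\leq2n^2$ queries.
\end{proof}

Taking $m=3\cdot2^a$ with $a\geq0$ gives Theorems 3, 5, 7 and 8 of \cite{San}. The proof also bounds the number of \emph{cuts}, meaning interior points of a layer at which the owner changes, counted separately in each layer.

\begin{corollary}\label{cor:cuts}
The multi-allocation in Theorem~\ref{thm:main} can be computed so that it has at most $n+m-2$ cuts. For all $n\geq m\geq1$, there is an instance in which every feasible proportional complete multi-allocation has at least $n+m-2$ cuts.
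\end{corollary}
\begin{proof}
Only Case~1 makes cuts. It makes at most one in each of $A$ and $B$, because tracks are non-overlapping. In the first $n-m$ rounds choose $B$ to be empty, so that each of these rounds makes at most one cut. Then $m$ tracks remain. Case~1 needs two tracks, so it occurs at most $m-1$ more times. The total is at most $(n-m)+2(m-1)=n+m-2$.

For the lower bound, let every layer be $[0,1]$, and let every agent have density $1$ on the first layer and $0$ on the others. Each agent needs a part of the first layer of positive length, which forces $n-1$ cuts there. By feasibility, no agent can then hold the whole interior of another layer. This forces $m-1$ further cuts.
\end{proof}

\section{Discussion}
Empty tracks make the number of tracks equal to the number of agents, and the two cases keep these numbers equal. This is why neither $n>m$ nor any particular value of $m$ needs separate treatment. The argument leaves two questions unanswered.
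\begin{itemize}
\item \textbf{Query complexity.} We do not know whether the quadratic bound is optimal when $m$ is close to $n$. Our procedure spends $nm$ queries just on evaluating the layers.
\item \textbf{Envy-freeness.} An agent served early may prefer a piece that is allocated later. The proof therefore does not recover the envy-free divisions of Igarashi and Meunier \cite{IM}. It would be interesting to have an elementary proof of their theorem.
\end{itemize}

\section*{Appendix}
\subsection*{Exact multi-layered cake cutting}
The remaining result of \cite{San}, its Theorem~1, concerns exact division and is independent of the above. We record a proof for completeness and claim no novelty. The statement is a case of the Hobby--Rice theorem \cite{HR}, and the argument is the standard one for the two-dimensional Borsuk--Ulam theorem.

\begin{theorem}
For two agents and two layers, there is a feasible complete multi-allocation, not necessarily contiguous, in which both agents value both pieces at $1/2$.
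\end{theorem}
\begin{proof}
For $0\leq x\leq y\leq1$, let $P(x,y)$ consist of the second layer at times in $[x,y)$ and the first layer at all other times. This piece and its complement are non-overlapping, so we need only a zero of the continuous map
\[
F(x,y)=\bigl(V_1(P(x,y))-\tfrac12,\ V_2(P(x,y))-\tfrac12\bigr).
\]
Suppose that there is none. The domain is convex, so $F$ has a continuous real-valued polar angle $\theta$. The pieces $P(0,t)$ and $P(t,1)$ are complementary up to endpoints, so $F(t,1)=-F(0,t)$. Hence $\theta(t,1)-\theta(0,t)$ is an odd multiple of $\pi$, and by continuity it is a constant $d\neq0$. Adding the cases $t=0$ and $t=1$ gives $\theta(1,1)-\theta(0,0)=2d$. But $P(t,t)$ is always the first layer, so $F(t,t)$ and hence $\theta(t,t)$ are constant. This is a contradiction.
\end{proof}

\end{document}
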